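# EXACT MINIMAX RISK OF COMPACTLY SUPPORTED RADIAL BASIS FUNCTION REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regularization with the usual compactly supported radial basis functions is known to be rate optimal over Sobolev ellipsoids, up to an order of smoothness set by the basis function. We remove this ceiling and obtain the exact constant. For the periodic white noise problem in any dimension $d$, we construct one compactly supported radial basis function that attains Pinsker's minimax constant for every order $m>0$ when its scale and the smoothing parameter are chosen by $C_p$. A fixed basis function can be minimax with support radius $O(n^{-1/(2m+d)}\psi(\log n))$ if and only if $\sum 1/\psi(k)<\infty$. We also find, with its constant, the smallest risk attainable by any positive definite function with a prescribed support radius. Corresponding results are proved for regression with a uniform random design.

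*Key words and phrases:* Method of regularization, Pinsker's constant, radial basis functions, Remez inequality, sparse kernel matrix.

## 1. Introduction

Radial basis functions (RBF's) with compact support, such as those of Wendland (1995) and Buhmann (1998), turn the linear system of a regularization method into a sparse one. The smaller the support, the cheaper the computation. In this paper we determine how much statistical accuracy must be given up in return.

We work with the white noise model
$$dY(x)=f(x)\,dx+n^{-1/2}\,dZ(x),\qquad x\in[-\pi,\pi]^d, \tag{1.1}$$
where $Z$ is a Brownian sheet and $f$ is periodic. For $\ell\in\mathbb Z^d$ let $\xi_\ell(x)=\cos(\ell\cdot x)+\sin(\ell\cdot x)$, and let $\theta_\ell$ be the coefficients of $f$ in the orthonormal basis $(2\pi)^{-d/2}\xi_\ell$. For $m,Q>0$, the Sobolev ellipsoid is
$$H^m(Q)=\Big\{\theta:\sum_\ell(1+|\ell|^{2m})\theta_\ell^2\le Q\Big\}.$$
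A positive definite function $\Phi$ has the periodization $\Phi_0(x)=\sum_{k\in\mathbb Z^d}\Phi(x-2\pi k)$. The method of regularization minimizes the squared error plus $\lambda$ times the squared norm in the reproducing kernel Hilbert space of $\Phi_0$.

Lin and Yuan (2006) studied this method for $d=1$. For a Wendland function with $2k\ge2$ continuous derivatives and a fixed scale, they proved that the risk has the optimal order $n^{-2m/(2m+1)}$ when $1\le m\le 2k+2$. They proved similar results for Buhmann and product functions, and showed that tuning by $C_p$ preserves the rate. The ceiling on $m$ is an instance of the saturation of ridge regression; see Li, Zhang and Lin (2023).

The Gaussian kernel has no such ceiling (Lin and Brown (2004); Lin and Reimherr (2025)). It is globally supported, however, and at a fixed scale it misses the minimax constant of Pinsker (1980). Lin and Brown found its efficiency to be 33% for $m=1$ and 53% for $m=2$. Adaptive estimators that reach Pinsker's constant go back to Efromovich and Pinsker (1984), who used blockwise shrinkage.

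Two recent papers let the scale $\sigma$ of the kernel decrease with $n$. Xiang, Dai, Genton and Wang (2026) consider regression on Lipschitz domains with a generalized Wendland function of Sobolev order $s\ge m>d/2$. They show that the optimal rate survives when $\sigma$ has order $n^{-(1-m/s)/(2m+d)}$. Sanz-Alonso (2026) finds the order of the best risk at each scale for periodic Matérn kernels of order $s$, when $d/2<m\le2s$. Both papers treat one family of kernels, restrict $m$, and leave the constants unspecified. In both, the optimal rate is obtained only with $\sigma$ larger than $n^{-1/(2m+d)}$ by a power of $n$.

Our results hold for all $m>0$ and $d\ge1$, have exact constants, and include lower bounds over all compactly supported positive definite functions. Section 2 constructs the basis functions. Section 3 shows that one of them is asymptotically minimax over every Sobolev ellipsoid, gives a series test for how fast its support can shrink, and determines the best risk for a given support radius. Section 4 treats adaptive tuning and Section 5 treats regression. A discussion follows in Section 6, and the proofs are in the Appendix.

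We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio is bounded away from $0$ and $\infty$. The letters $c,C$ denote positive constants free of $n$, and $v_d$ is the volume of the unit ball. Throughout,
$$N=n^{1/(2m+d)},\qquad\text{so that}\qquad N^{-2m}=N^d/n=n^{-2m/(2m+d)}.$$

## 2. Radial Basis Functions with Compact Support

Let $\tilde\Phi(\omega)=\int\Phi(x)e^{-ix\cdot\omega}dx$. We say that a bounded function on $\mathbb R^d$ has *type* $\sigma$ if it is the Fourier transform of a distribution supported in $\{|x|\le\sigma\}$. Let $\mathcal F_\sigma$ be the class of even, nonnegative, integrable functions of type $\sigma$. By Bochner's theorem, these are the transforms of the real, continuous, positive semidefinite functions supported in that ball. Radial members of $\mathcal F_\sigma$ correspond to RBF's.

Types add under multiplication. Type $\sigma$ is preserved by bounded pointwise limits and by convolution with an integrable function.

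For $b\ge0$, the function $\cos\{s(|\omega|^2-b^2)^{1/2}\}$ has type $s$. Indeed, $|\mathrm{Im}(\zeta\cdot\zeta)^{1/2}|\le|\mathrm{Im}\,\zeta|$ for complex vectors $\zeta$. Taking $\zeta=(\omega,ib)$ bounds the entire extension by $e^{s(|\mathrm{Im}\,\omega|+b)}$, and the Paley–Wiener–Schwartz theorem applies. Averaging over $s$ with $b=0$ shows that $\sin(s|\omega|)/(s|\omega|)$ also has type $s$.

### 2.1. A multiscale product function

Our first RBF is a product of two positive definite functions, a device of Gaspari and Cohn (1999). One factor supplies the compact support. The transform of the other contains, on widely separated scales, approximations to the optimal shape for every $m$.

Let $\psi\ge1$ be nondecreasing with $\sum_k1/\psi(k)<\infty$, and put $\epsilon_k=1/\min\{\psi(k),k^2\}$. Choose integers $\nu_1<\nu_2<\cdots$ with $\sum_k\min(\epsilon_k,\epsilon_{\nu_i})\le2^{-i}$, and define $\rho_k$ by $2/\rho_k=\sum_i\min(\epsilon_k,\epsilon_{\nu_i})$. Then $\rho_k$ is nondecreasing, $\sum_k2/\rho_k\le1$, and $\rho_k\epsilon_k\to0$. Hence $\kappa(r)=\#\{k:\rho_k\le r\}$ is at most $r/2$, and is at least $r^{1/2}$ for large $r$. Following Ingham (1934), let $U$ be the probability density
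$$U(\omega)=c\prod_{k\ge1}\Big\{\frac{\sin(|\omega|/\rho_k)}{|\omega|/\rho_k}\Big\}^2 .$$
It has type 1 and decays faster than any power.

For each integer $q\ge3$, fix $M_q$ such that
$$\rho_k>M_q\quad\Longrightarrow\quad\rho_k\epsilon_k\le(q+1)^{-2(q+1)^2-1}. \tag{2.1}$$
We define $q_j$, $m_j$ and $r_j=q_1\cdots q_j$ for $j\ge1$, with $r_0=1$. A *cycle of order* $q$ is a run of $q^2$ consecutive indices on which $q_j=q$ and $m_j$ takes the values $1/q,2/q,\dots,q$. Begin with a cycle of order 3. If a cycle of order $q$ ends at $j$, the next cycle has order $q+1$ when $r_j\ge M_{q+1}$, and order $q$ otherwise. Thus $3\le q_j\le j+2$, $q_j\to\infty$, and $r_{j-1}\ge M_{q_j}$ whenever $q_j\ge4$. Put
$$k_j=\kappa(r_{j-1}),\qquad\gamma_j=e^{-(k_1+\cdots+k_j)},\qquad p_j(x)=\big[\max\{|x|,1/(2q_j)\}^{-m_j}-1\big]_+ ,$$
and define $\Phi_\psi$ by
$$\tilde\Phi_\psi=S*U,\qquad S(\omega)=\sum_{j\ge1}\gamma_j\,p_j(\omega/r_j). \tag{2.2}$$
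For large $j$ we have $k_j\ge3^{(j-1)/2}$, while $r_j\le(j+2)^j$ and $p_j\le(2j+4)^{j+2}$. Therefore
$$\sum_je^{-k_j}r_j^s\max p_j<\infty\qquad\text{for every }s. \tag{2.3}$$
So $S$ is positive, bounded and rapidly decreasing. It follows that $\Phi_\psi$ is an infinitely differentiable RBF, supported in the unit ball, with a strictly positive transform. It depends only on $d$ and $\psi$.

### 2.2. Chebyshev–Wendland functions

Our second family is designed for a given radius $\sigma$. Let $W$ be the transform of the twice differentiable Wendland function on the unit ball, normalized so that $\int W=1$. By Theorem 2.1 of Wendland (1998), $W(\omega)\asymp(1+|\omega|)^{-d-3}$.

Given $L,T,\mu>0$, put $\Lambda=L+L^{1/2}$ and take $b\ge(\Lambda+\Lambda^{1/2})/\sigma$. With $p(\omega)=[\{T/\max(|\omega|,b/2)\}^\mu-1]_+$, define $F=A+B$, where
$$A(\omega)=\cosh^2\Big\{\frac\Lambda2\Big(1-\frac{|\omega|^2}{b^2}\Big)^{1/2}\Big\}\,W\Big(\frac{\Lambda^{1/2}\omega}b\Big),\qquad B(\omega)=\int p\Big(\omega-\frac v\sigma\Big)W(v)\,dv. \tag{2.4}$$
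The first factor of $A$ is the square of the limiting Chebyshev window of Dolph (1946) and van der Maas (1954). It has type $\Lambda/b$ and lies in $[0,1]$ for $|\omega|\ge b$. Hence $F$ is a radial member of $\mathcal F_\sigma$.

## 3. Exact Risk in Sobolev Spaces

In terms of coefficients, (1.1) reads $y_\ell=\theta_\ell+n^{-1/2}z_\ell$ with independent standard normal $z_\ell$. The eigenvalues of $\Phi_0$ are the numbers $\tilde\Phi(\ell)$, which are summable because $\Phi_0$ is continuous and positive semidefinite. Put $F=\tilde\Phi/\lambda$. The estimator minimizes $\sum(y_\ell-\theta_\ell)^2+\sum\theta_\ell^2/F(\ell)$, so
$$\hat\theta_\ell=\tau_\ell y_\ell,\qquad\tau_\ell=\frac{F(\ell)}{1+F(\ell)}.$$
Its maximum risk is
$$R_n(F)=\sup_{\theta\in H^m(Q)}E\|\hat\theta-\theta\|^2=Q\sup_\ell\frac{(1-\tau_\ell)^2}{1+|\ell|^{2m}}+\frac1n\sum_\ell\tau_\ell^2. \tag{3.1}$$
The scaled function $\sigma^{-d}\Phi(x/\sigma)$ gives $F_{\lambda,\sigma}(\omega)=\tilde\Phi(\sigma\omega)/\lambda$.

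All our constants are values of one function. For $\alpha\ge0$ and $t>0$, let $w_{\alpha,t}(x)$ equal $1$ for $|x|\le\alpha$, and $(1-|x/t|^m)_+$ otherwise. Define
$$P(\alpha)=\min_{t>0}\Big\{Qt^{-2m}+\int_{\mathbb R^d}w_{\alpha,t}^2(x)\,dx\Big\}. \tag{3.2}$$

**Proposition 1.** *The function $P$ is continuous and strictly increasing, and $P(\alpha)\sim v_d\alpha^d$ as $\alpha\to\infty$. Any minimizer in (3.2) satisfies $t\ge\alpha$ and $t\asymp1+\alpha$. For $\alpha=0$ the minimizer $t_0$ is unique, and*
$$P(0)=\Big\{\frac{(2m+d)Q}d\Big\}^{\frac d{2m+d}}\Big(\frac{mv_d}{m+d}\Big)^{\frac{2m}{2m+d}}.$$

By the theorem of Pinsker (1980), the minimax risk over $H^m(Q)$ among all estimators is $(1+o(1))P(0)N^{-2m}$.

**Theorem 1.** *Let $d\ge1$, and let $\psi\ge1$ be nondecreasing.*

1. *Suppose $\sum_k1/\psi(k)<\infty$, and take $\Phi=\Phi_\psi$. For every $m,Q>0$ there are $\lambda_n$ and $\sigma_n=o(\psi(\log n)/N)$, with $\sigma_n\to0$, such that*
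$$R_n(F_{\lambda_n,\sigma_n})\sim P(0)\,n^{-\frac{2m}{2m+d}}. \tag{3.3}$$
2. *Suppose $\sum_k1/\psi(k)=\infty$. For every $\Phi$ with $\tilde\Phi\in\mathcal F_1$, every $m,Q>0$, and all sequences $\lambda_n>0$ and $\sigma_n=O(\psi(\log n)/N)$,*
$$\limsup_{n\to\infty}\ n^{\frac{2m}{2m+d}}R_n(F_{\lambda_n,\sigma_n})=\infty.$$
3. *If $\sigma_n$ is constant, then (3.3) fails for every such $\Phi$, every $m,Q>0$ and every sequence $\lambda_n$.*

For example, the radius $N^{-1}\log n\,(\log\log n)^{1+\epsilon}$ allows the exact minimax constant for each $\epsilon>0$. With $\epsilon=0$, no fixed basis function attains even the rate. Part 3 shows that the scale must be tuned.

We next let the shape of the basis function depend on $n$, and constrain only its support.

**Theorem 2.** *Let $m,Q>0$, $0<\sigma_n\le\pi$ and $n\sigma_n^d\to\infty$. Put $L_n=\frac12\log(n\sigma_n^d)$ and $\alpha_n=L_n/(N\sigma_n)$. Then*
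$$\inf_{F\in\mathcal F_{\sigma_n}}R_n(F)\sim P(\alpha_n)\,n^{-\frac{2m}{2m+d}}, \tag{3.4}$$
*and the radial functions (2.4) attain this value asymptotically.*

Thus a support of radius $\sigma_n$ costs exactly as much as leaving all frequencies below $L_n/\sigma_n$ unshrunk. By Proposition 1 there are three regimes.

| Limit of $N\sigma_n/\log n$ | Asymptotic value of (3.4) |
|---|---|
| $\infty$ | $P(0)\,n^{-2m/(2m+d)}$ |
| $c\in(0,\infty)$ | $P\big(m/\{(2m+d)c\}\big)\,n^{-2m/(2m+d)}$ |
| $0$ | $v_d\{\frac12\log(n\sigma_n^d)\}^d/(n\sigma_n^d)$ |

In particular, Pinsker's constant is attainable if and only if $N\sigma_n/\log n\to\infty$.

## 4. Adaptive Tuning

The choices in Section 3 depend on $m$ and $Q$. To remove this dependence we minimize Mallows' criterion
$$C_p(\tau)=\sum_\ell\Big\{(\tau_\ell^2-2\tau_\ell)y_\ell^2+\frac2n\tau_\ell\Big\}$$
over a finite family, and call the resulting estimator $\hat\theta^*$. The family respects a bound on the support radius that is set in advance.

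**Theorem 3.**

1. *Take $\Phi=\Phi_\psi$ and $s_n\in[1/n,\pi]$. Minimize $C_p$ over $\lambda\in\{e^{-i}:i=0,\dots,n\}$ and $\sigma\in\{i/n:i=1,\dots,\lfloor ns_n\rfloor\}$. Then*
$$\sup_{\theta\in H^m(Q)}E\|\hat\theta^*-\theta\|^2\sim P(0)\,n^{-\frac{2m}{2m+d}}$$
*for all $m,Q>0$ such that $Ns_n\ge\min\{\psi(\log n),\log^2n\}$ for large $n$. If $s_n=n^{-o(1)}$, this covers every $m$ and $Q$.*
2. *Let $\sigma_n$ be as in Theorem 2. Minimize $C_p$ over the functions (2.4) with $\sigma=\sigma_n$, $L=L_n$, admissible $b,T\in\{1,\dots,n\}$, and $\mu\in\{i/n:i=1,\dots,n^2\}$. Then, for all $m,Q>0$,*
$$\sup_{\theta\in H^m(Q)}E\|\hat\theta^*-\theta\|^2\le(1+o(1))P(\alpha_n)\,n^{-\frac{2m}{2m+d}}.$$

## 5. Regression with Random Design

Suppose $Y_i=f(X_i)+\varepsilon_i$ for $i=1,\dots,n$, with $X_i$ uniform on $[-\pi,\pi]^d$. All the $X_i$ and $\varepsilon_i$ are independent, and the errors have mean zero and variance one. Here $L_2$ norms refer to the uniform probability measure, and $f=\sum\theta_\ell\xi_\ell$.

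Let $\hat f$ minimize $n^{-1}\sum\{Y_i-g(X_i)\}^2+\sum g_\ell^2/F(\ell)$ over $g=\sum g_\ell\xi_\ell$. The kernel is $K(x)=\sum F(\ell)e^{i\ell\cdot x}=(2\pi)^d\Phi_0(x)/\lambda$. With $\mathbf K=(K(X_i-X_j))$ and $\Omega=(I+\mathbf K/n)^{-1}$,
$$\hat f(x)=n^{-1}\sum_i(\Omega Y)_iK(x-X_i).$$
If $F\in\mathcal F_\sigma$, a row of $\mathbf K$ has on average at most $1+nv_d(\sigma/2\pi)^d$ nonzero entries. Write $R_n^{\rm reg}(F)=\sup_{H^m(Q)}E\|\hat f-f\|^2$, and let $\mathrm{df}(F)=E\,\mathrm{tr}(I-\Omega)$ be the expected degrees of freedom.

**Theorem 4.** *Let $m,Q>0$.*

1. *The sequence $F_n$ constructed for Theorem 1(1) satisfies $R_n^{\rm reg}(F_n)\sim R_n(F_n)$ and $\mathrm{df}(F_n)=o(n)$. So does the sequence constructed for Theorem 2, provided $n\sigma_n^d\ge n^c$ for some $c>0$.*
2. *Theorem 1(2) and the lower bound in (3.4) hold with $R_n^{\rm reg}$ in place of $R_n$, for all sequences with $\mathrm{df}(F_n)=o(n)$.*

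The proof does not use asymptotic equivalence, and it covers $m\le d/2$. The condition $\mathrm{df}=o(n)$ holds whenever the mean squared error at the design points tends to zero, since that error is at least $E\,\mathrm{tr}\{(I-\Omega)^2\}/n\ge(\mathrm{df}/n)^2$.

## 6. Discussion

Compact support need not limit either the order of smoothness or the asymptotic efficiency of regularization. In regression, Pinsker's constant is reached with $n^{2m/(2m+d)}(\log n)^d$ nonzero entries per row, times a factor that tends to infinity arbitrarily slowly. For fits with $o(n)$ degrees of freedom, the corresponding support radius cannot be reduced.

Our results concern periodic functions and uniform designs, so they do not contain the rates of Xiang et al. (2026) on domains with a boundary. The lower bounds are for deterministic tuning, and Theorem 3 is proved for the white noise model only. The function $\Phi_\psi$ establishes what is possible, but our proof gives only very slow convergence in (3.3). The explicit family (2.4) is the more natural candidate for numerical study.

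## Appendix

**Proof of Proposition 1.** The objective in (3.2) is continuous in $t$ and tends to infinity as $t\to0$ or $t\to\infty$. It decreases strictly on $(0,\alpha]$, so a minimizer has $t\ge\alpha$. For $\alpha<\alpha'$,
$$0<\int(w_{\alpha',t}^2-w_{\alpha,t}^2)\le v_d(\alpha'^d-\alpha^d),$$
which gives continuity and strict monotonicity. Taking $t=\alpha$ gives $v_d\alpha^d\le P(\alpha)\le v_d\alpha^d+Q\alpha^{-2m}$.

At a minimizer, both $Qt^{-2m}$ and $t^d\int w_{0,1}^2$ are at most $P(0)+v_d\alpha^d$. With $t\ge\alpha$, this gives $t\asymp1+\alpha$. Finally, $\int w_{0,t}^2=2m^2v_dt^d/\{(m+d)(2m+d)\}$, and differentiation yields $t_0$ and $P(0)$. ∎

With Theorem 4 in mind, we prove Theorem 1(2) and the lower bound of Theorem 2 for a smaller quantity $R_n'$. It is obtained from (3.1) by replacing $\sum\tau_\ell^2$ with $\sum(\tau_\ell-\eta_n)_+^2$, where $\eta_n\ge0$ is any sequence tending to zero.

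Define $T_F$ by writing the first term of (3.1) as $QT_F^{-2m}$. Then
$$1+F(0)\ge T_F^m,\qquad\tau_\ell\ge1-T_F^{-m}-|\ell/T_F|^m. \tag{A.1}$$
The first inequality is the bias on a constant function, an obstruction also used by Sanz-Alonso (2026). The next two lemmas show that a large value of $F$ at one point forces large values at many lattice points.

**Lemma 1.** *Let $G:\mathbb R^d\to[0,1]$ have type 1. Let $r,L\ge1$ and $0<\sigma\le1$, and let $\Gamma$ be a translate of $\sigma\mathbb Z^d$. Then*
$$\sigma^d\,\#\{\omega\in\Gamma:G(\omega)>e^{-L}/2\}\ \ge\ \mathrm{vol}\{|\omega|\le r:G(\omega)>e^{-L}\}-C_d\,\sigma(r+L)r^{d-1}.$$

*Proof.* By Bernstein's inequality (Boas (1954, Chapter 11)), all directional derivatives of $G$, of every order, are bounded by 1. Let $D=\lceil e^2r+L+2\rceil$, and let $\Pi$ be the Taylor polynomial of $G$ at $0$ of degree $D-1$. On $\{|\omega|\le r\}$,
$$|G-\Pi|\le r^D/D!\le e^{-D}\le e^{-L}/4.$$
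Hence $E=\{|\omega|\le r:\Pi(\omega)>3e^{-L}/4\}$ contains the set on the right of the claim, and $G>e^{-L}/2$ on $E$.

We count as in Davenport (1951). A line parallel to an axis meets $E$ in at most $D$ intervals. Their total length differs by at most $D\sigma$ from $\sigma$ times the number of their points in a grid of spacing $\sigma$. Replacing integration by summation one coordinate at a time gives
$$|\mathrm{vol}(E)-\sigma^d\#(E\cap\Gamma)|\le dD\sigma(2r+1)^{d-1}.\qquad∎$$

**Lemma 2.** *Let $F\in\mathcal F_\sigma$ be nonzero, and let $\sigma\le1$, $L\ge2$ and $0<\delta<1$. Then*
$$\#\{\ell\in\mathbb Z^d:F(\ell)>\tfrac12e^{-L}\max F\}\ \ge\ (L/\sigma)^d\{v_d(1+\delta)^{-d}-C_{d,\delta}\,\sigma\}.$$

*Proof.* We use the sharp Remez inequality of Tikhonov and Yuditskii (2020, Theorem 1.1). Suppose a trigonometric polynomial of degree at most $\nu$ is bounded by 1 outside a subset of the period of measure $s\in(0,2\pi)$. Then it is bounded everywhere by $\mathcal T_{2\nu}(\sec(s/4))$, where $\mathcal T_{2\nu}$ is the Chebyshev polynomial. This bound is at most $\{\sec(s/4)+\tan(s/4)\}^{2\nu}$.

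Since $F$ vanishes at infinity, it has a maximum point $\omega_0$. Put $G(\omega)=F(\omega_0+\omega/\sigma)/F(\omega_0)$, $k=\lceil L\rceil$ and $r=ek/\delta$. For a unit vector $u$, let
$$E_u=\{x\in[-r,r]:G(xu)>e^{-L}\},\qquad g(x)=G(xu)\Big\{\frac{\sin(\delta x/k)}{\delta x/k}\Big\}^k.$$
Then $g$ has type $1+\delta$, $g(0)=1$, $g(x)=O(x^{-2})$, and $|g|\le e^{-L}$ on $\mathbb R\setminus E_u$.

By Poisson summation, $\sum_jg(M(t+2\pi j))$ is a trigonometric polynomial of degree at most $(1+\delta)M$. As $M\to\infty$, it differs from $g(Mt)$ by $o(1)$ uniformly on $[-\pi,\pi]$. Apply the Remez inequality with $s=|E_u|/M$ and let $M\to\infty$. This gives $1\le e^{-L}e^{(1+\delta)|E_u|/2}$, that is, $|E_u|\ge2L/(1+\delta)$.

Among sets of given length, a centered interval minimizes $\int|x|^{d-1}dx$. Therefore
$$\mathrm{vol}\{|\omega|\le r:G(\omega)>e^{-L}\}=\frac12\int_{|u|=1}\int_{E_u}|x|^{d-1}dx\,du\ge v_d\Big(\frac L{1+\delta}\Big)^d.$$
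Now apply Lemma 1 with $\Gamma=\sigma(\mathbb Z^d-\omega_0)$. ∎

**Proof of Theorem 1(1).** Let $V$ have density $U$, and write $G(\omega)=\tilde\Phi_\psi(\omega)=ES(\omega-V)$.

*The tail of $V$.* Keeping only the factors of $U$ with $\rho_k\le|\omega|$ gives
$$U(\omega)\le c\exp\Big\{-2\int_0^{|\omega|}\kappa(u)\frac{du}u\Big\}.$$
Let $|\omega|\ge3r_{j-1}$. The intervals $(r_{i-1},3r_{i-1})$, $i\le j$, are disjoint, and the $i$th contributes at least $k_i$ to the integral. Hence $U(\omega)\le c\gamma_j^2(3r_{j-1}/|\omega|)^{2k_j}$. Now $2k_j\ge2d+1$ for large $j$, and $\gamma_jr_{j-1}^{2d+1}\to0$. So for large $j$,
$$\Pr(|V|>s)\le\gamma_js^{-d-1},\qquad s\ge3r_{j-1}. \tag{A.2}$$

*The tuning parameters.* Let $k=\lfloor\log n\rfloor$, let $i$ be the first index with $r_i\ge\rho_k$, and put $q=q_i$. Then $q\to\infty$. For large $n$, the cycle following the one that contains $i$ has an index $j$ with $m\le m_j\le m+1/q$.

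We have $1\le j-i<2(q+1)^2$ and $M_q\le r_{i-1}<\rho_k$. Thus $r_j\le\rho_k(q+1)^{2(q+1)^2}$, and (2.1) gives
$$k_j\ge\lfloor\log n\rfloor,\qquad r_j\le\frac1{(q+1)\epsilon_k}=o\big(\min\{\psi(\log n),\log^2n\}\big). \tag{A.3}$$
Take any $T\sim t_0N$, and set $\lambda_n=\gamma_j$ and $\sigma_n=r_j/T$. Then $F(\ell)=G(r_jx)/\gamma_j$ with $x=\ell/T$.

*Bias.* If $|x|\le1/(2q_j)$, then $|r_jx|\le r_{j-1}/2$. Using only term $j-1$ of $S$, and $m_{j-1}\ge1/(j+1)$, we get for large $n$
$$F(\ell)\ge\Pr(|V|\le r_{j-1}/4)\,e^{k_j}\{(4/3)^{m_{j-1}}-1\}\ge\frac{e^{k_j}}{8(j+1)}\ge n^{1/2}.$$
Such $\ell$ contribute at most $Q/n$ to the first term of (3.1).

If $|x|>1/(2q_j)$, put $\delta=r_{j-1}^{-1/2}$. Then $\Pr(|V|\le\delta r_j|x|)\to1$ uniformly in $x$. Using only term $j$ of $S$, and $m_j\ge m$, we get
$$1+F(\ell)\ge(1-o(1))\max\big[1,\{(1+\delta)|x|\}^{-m_j}\big]\ge(1-o(1))|x|^{-m}.$$
Hence the first term of (3.1) is at most $(1+o(1))QT^{-2m}$.

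*Variance.* Fix $\epsilon\in(0,1/2)$ and let $|x|\ge\epsilon$. For large $n$ we have $\epsilon r_j|x|\ge3r_{j-1}$. Consider $S(r_jx-V)$ on the event $|V|\le\epsilon r_j|x|$. The terms before the $j$th vanish, and the $j$th is at most $\gamma_jp_j((1-\epsilon)x)$. The later terms sum to at most
$$\gamma_j\sum_{h>j}e^{-k_h}(\max p_h)\Big(\frac{2r_h}{r_j|x|}\Big)^{d+1}=o(\gamma_j)|x|^{-d-1},$$
by (2.3). By (A.2) and the boundedness of $S$, the complementary event also contributes $o(\gamma_j)|x|^{-d-1}$ to $G(r_jx)$. Thus, uniformly over $|x|\ge\epsilon$,
$$\tau_\ell\le\{1-|(1-\epsilon)x|^{m_j}\}_++o(1)|x|^{-d-1}.$$
It follows that $\sum\tau_\ell=O(T^d)$ and
$$\limsup T^{-d}\sum\tau_\ell^2\le v_d\epsilon^d+(1-\epsilon)^{-d}\int w_{0,1}^2.$$
Letting $\epsilon\to0$ gives $\limsup N^{2m}R_n\le P(0)$. Pinsker's theorem gives the reverse inequality. ∎

**Proof of Theorem 1(2).** Normalize $G=\tilde\Phi$ so that $G\le1$, and suppose that $R_n'=O(N^{-2m})$. By (A.1), $G(0)>0$ and $\lambda_n=O(N^{-m})$. The variance term shows that only $O(N^d)$ indices have $G(\sigma_n\ell)\ge\lambda_n$.

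Let $\mathcal K=\{k:\psi(k)\le k^2\}$. The sum of $1/\psi(k)$ outside $\mathcal K$ converges, so the sum over $\mathcal K$ diverges. For $k\in\mathcal K$ take $n=\lfloor e^k\rfloor$. Then $\sigma_n\le C\psi(k)/N$ and $k\sigma_n\to0$. Also $\lambda_n\le e^{-\beta k}/2$ for some $\beta>0$ and all large $k$. Lemma 1 with $L=\beta k$ and $r=M\psi(k)$ gives
$$\mathrm{vol}\{|\omega|\le r:G(\omega)>e^{-\beta k}\}\le C\psi(k)^d+o(r^d),$$
with $C$ independent of $M$. For a large fixed $M$ and all large $k\in\mathcal K$, this is at most half the volume of the ball. Consequently
$$\int_{\{G\le e^{-\beta k}\}}(1+|\omega|)^{-d-1}d\omega\ge c/\psi(k).$$
Since $\log(1/G)\ge\beta\sum_k1\{G\le e^{-\beta k}\}$, we obtain
$$\int\frac{\log\{1/G(\omega)\}}{(1+|\omega|)^{d+1}}\,d\omega=\infty. \tag{A.4}$$

On the other hand, $G$ is entire, so there is $y>0$ with $|G(iyu)|\ge G(0)/2$ for all unit vectors $u$. The function $e^{iz}G(zu)$ is bounded and analytic in the upper half-plane. The Poisson–Jensen inequality gives
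$$\frac y\pi\int_{-\infty}^\infty\frac{\log\{1/G(xu)\}}{x^2+y^2}\,dx\le y+\log\frac2{G(0)}.$$
Integrating over $u$ contradicts (A.4). ∎

**Proof of Theorem 1(3).** Suppose that $F_n=\tilde\Phi(\sigma\,\cdot)/\lambda_n$ satisfies (3.3). By (3.1) and (A.1), $T_{F_n}\asymp N$, and any limit point $t$ of $T_{F_n}/N$ satisfies $Qt^{-2m}+\int w_{0,t}^2\le P(0)$. So $T_{F_n}/N\to t_0$.

Put $w=w_{0,t_0}$. Then $N^{-d}\sum\tau_\ell^2\to\int w^2$, and $\tau_\ell\ge w(\ell/N)-o(1)$ uniformly. Expanding the square gives $\sum\{\tau_\ell-w(\ell/N)\}^2=o(N^d)$. Hence $\tau_\ell=w(\ell/N)+o(1)$ for all but $o(N^d)$ indices. The same holds at sample size $2n$, with $N'=2^{1/(2m+d)}N$ in place of $N$.

At a nonexceptional $\ell$ with $t_0N/3\le|\ell|\le t_0N/2$, we have $F_n(\ell)\asymp F_{2n}(\ell)\asymp1$. At a nonexceptional $\ell$ with $t_0N<|\ell|<t_0(N+N')/2$, we have $F_n(\ell)\to0$ and $F_{2n}(\ell)\asymp1$. This is impossible, because $F_n$ and $F_{2n}$ are proportional. ∎

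**Proof of Theorem 2.** Drop the subscripts on $\sigma_n$ and $L_n$, and put $a=L/\sigma=\alpha_nN$. Then $L\to\infty$, $L=O(\log n)$, and
$$a^d/n=L^de^{-2L}\to0. \tag{A.5}$$

*Lower bound.* Let $F=F_n\in\mathcal F_\sigma$. Passing to subsequences, we may assume that $\alpha_n\to\alpha\in[0,\infty]$ and that $R_n'(F)\le2P(\alpha_n)N^{-2m}$. This bound tends to zero, so $T_F\to\infty$. Fix $\epsilon\in(0,1/2)$. By (A.1), for large $n$ and all $\ell$,
$$(\tau_\ell-\eta_n)_+\ge u_\ell:=(1-\epsilon-|\ell/T_F|^m)_+. \tag{A.6}$$

Suppose $\alpha>0$. Then $\sigma\to0$, and (A.5) gives $T_F^{-2m}\le CL^de^{-2L}$. By (A.1), $\max F\ge e^{(1-o(1))L}$. Apply Lemma 2 with $\delta=\epsilon$ and with $(1-\epsilon)L$ in place of $L$. It yields a set $\mathcal S$ of indices on which $F\to\infty$ uniformly. Since $(1-\epsilon)/(1+\epsilon)>1-2\epsilon$, for large $n$ we have
$$\#\mathcal S\ge\#\{\ell:|\ell|\le(1-2\epsilon)a\},\qquad\tau_\ell-\eta_n\ge1-\epsilon\ \text{ on }\mathcal S.$$
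The numbers $(1-\epsilon)^2-u_\ell^2$ are nonnegative and nondecreasing in $|\ell|$, so their sum over $\mathcal S$ is at least their sum over that ball. Therefore
$$\sum(\tau_\ell-\eta_n)_+^2\ge\sum_{|\ell|\le(1-2\epsilon)a}(1-\epsilon)^2+\sum_{|\ell|>(1-2\epsilon)a}u_\ell^2. \tag{A.7}$$

If $\alpha=\infty$, then (A.7), with $\epsilon$ arbitrary, gives $R_n'\ge(1-o(1))v_da^d/n\sim P(\alpha_n)N^{-2m}$.

If $\alpha<\infty$, the bias term and (A.6) show that $T_F\asymp N$, and we may assume $T_F/N\to t$. Use (A.7) if $\alpha>0$ and (A.6) if $\alpha=0$. Passing from Riemann sums to integrals and letting $\epsilon\to0$ gives
$$\liminf N^{2m}R_n'\ge Qt^{-2m}+\int w_{\alpha,t}^2\ge P(\alpha).$$

*Upper bound.* Let $t_n$ be a minimizer in (3.2) at $\alpha_n$. In (2.4) take
$$T=\lceil t_nN\rceil,\qquad b=\Big\lceil\max\Big\{\frac{\Lambda+\Lambda^{1/2}}\sigma,\frac T{\log L}\Big\}\Big\rceil,\qquad\mu=\frac{\lceil nm\rceil}n.$$
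By Proposition 1, $T\ge a$, so $\sigma T\ge L$ and $b=a+o(T)$. Also $T^d/n\asymp P(\alpha_n)N^{-2m}\to0$.

We have $\max p\le(2\log L)^\mu$, and $p$ has Lipschitz constant at most $C(\log L)^{\mu+1}/T$. Since $\int|v|W(v)dv<\infty$,
$$\sup|B-p|\le C(\log L)^{\mu+1}/L\to0. \tag{A.8}$$
For $|\omega|\ge2T$, the decay of $W$ gives $B(\omega)\le C(\log L)^\mu L^{-3}(T/|\omega|)^{d+3}$. For $|\omega|\ge b$, it gives $A(\omega)\le C(\Lambda^{1/2}|\omega|/b)^{-d-3}$. Together with (A.8), these bounds imply
$$\sum_{|\ell|>b}|F(\ell)-p(\ell)|=o(T^d).$$
The map $x\mapsto x/(1+x)$ is 1-Lipschitz on $[0,\infty)$, and for $|\ell|>b$ it sends $p(\ell)$ to $(1-|\ell/T|^\mu)_+$. Bounding $\tau_\ell$ by 1 for $|\ell|\le b$, we get
$$\sum\tau_\ell=O(T^d),\qquad\sum\tau_\ell^2\le N^d\int w_{\alpha_n,t_n}^2+o(T^d). \tag{A.9}$$

For the bias, note that $A(\omega)\ge c\Lambda^{-(d+3)/2}\exp\{\Lambda(1-|\omega|^2/b^2)^{1/2}\}$ when $|\omega|\le b$. For large $n$, we bound the contribution of $\ell$ to the first term of (3.1) in three ranges.

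- If $|\ell|\le L^{-1/3}b$, the exponent is at least $L+L^{1/2}-2L^{1/3}$, so $F(\ell)\ge e^L$. The contribution is at most $Qe^{-2L}$, which is $o(T^d/n)$ by (A.5).
- If $L^{-1/3}b<|\ell|\le b/2$, then $F(\ell)\ge e^{L/2}$. The contribution is at most $Qe^{-L}L^{2m/3}b^{-2m}=o(T^{-2m})$.
- If $|\ell|>b/2$, then (A.8) and $\mu\ge m$ give $1+F(\ell)\ge(1-o(1))(T/|\ell|)^m$. The contribution is at most $(1+o(1))QT^{-2m}$.

With (A.9), this proves $R_n(F)\le(1+o(1))P(\alpha_n)N^{-2m}$. ∎

**Proof of Theorem 3.** We need an oracle inequality of the kind given by Kneip (1994) and Cavalier, Golubev, Picard and Tsybakov (2002), and we include a short proof. Consider $J$ summable weight sequences with values in $[0,1]$. Fix $\theta$, and let $R(\tau)=\sum(1-\tau_\ell)^2\theta_\ell^2+n^{-1}\sum\tau_\ell^2$. We claim that, for $0<\epsilon\le1/2$,
$$E\|\hat\theta^*-\theta\|^2\le\frac{(1+\epsilon)^2}{1-\epsilon}\min_\tau R(\tau)+\frac{56\log(4J)}{\epsilon n}. \tag{A.10}$$

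Put $Z_1(\tau)=\|\hat\theta-\theta\|^2-R(\tau)$ and $Z_2(\tau)=C_p(\tau)+\|\theta\|^2+2n^{-1/2}\sum\theta_\ell z_\ell-R(\tau)$. Expansion gives
$$Z_1=-2n^{-1/2}\sum\tau_\ell(1-\tau_\ell)\theta_\ell z_\ell+n^{-1}\sum\tau_\ell^2(z_\ell^2-1),$$
$$Z_2=2n^{-1/2}\sum(1-\tau_\ell)^2\theta_\ell z_\ell+n^{-1}\sum(\tau_\ell^2-2\tau_\ell)(z_\ell^2-1).$$
Each has the form $\sum u_\ell z_\ell+\sum v_\ell(z_\ell^2-1)$, with $\|u\|^2+\|v\|^2\le4R(\tau)/n$ and $|v_\ell|\le1/n$. For $|s|\le n/4$,
$$\log Ee^{sZ_i}=\sum\Big\{\frac{s^2u_\ell^2}{2(1-2sv_\ell)}-sv_\ell-\frac12\log(1-2sv_\ell)\Big\}\le\frac{8s^2R(\tau)}n.$$
Let $M=\max_{\tau,i}\{|Z_i(\tau)|-\epsilon R(\tau)\}$. Taking $s=\pm\epsilon n/8$ gives $Ee^{\epsilon nM/8}\le4J$, so $EM\le8\log(4J)/(\epsilon n)$.

Since $\tau^*$ minimizes $R+Z_2$, we have $(1-\epsilon)R(\tau^*)\le(1+\epsilon)\min R+2M$. Also $\|\hat\theta^*-\theta\|^2\le(1+\epsilon)R(\tau^*)+M$. These two inequalities prove (A.10).

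In both parts of the theorem, $\log J=O(\log n)=o(N^d)$. Take the supremum over $H^m(Q)$ in (A.10), let $n\to\infty$, and then let $\epsilon\to0$. It remains to check that each family eventually contains the choice made earlier.

In part 1, $\log(1/\gamma_j)$ is an integer at most $r_j$. We may take $\sigma_n=\lceil nr_j/(t_0N)\rceil/n$, because then $T=r_j/\sigma_n\sim t_0N$. By (A.3), both parameters lie in the grid. The matching lower bound is Pinsker's theorem. In part 2, $T^d=o(n)$ and $b=O(T)$, so $b,T\le n$ for large $n$. ∎

**Proof of Theorem 4(1).** Put $D=\sum\tau_\ell$. The preceding proofs show that both sequences satisfy
$$D=O(nR_n),\qquad D=O(n^{1-c})\ \text{for some }c>0,\qquad\log\max F=O(\log^2n),\qquad\tau_0\to1.$$
Identify functions with their coefficient sequences, and regard $\tau$ as a diagonal operator. Let $\phi_i=(\tau_\ell^{1/2}\xi_\ell(X_i))_\ell$. Then $\|\phi_i\|^2=D$ and $E\phi_i\phi_i^\top=\tau$. Put $\Delta=n^{-1}\sum\phi_i\phi_i^\top-\tau$ and $h=(I-\tau)f$.

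Under the substitution $g=\tau^{1/2}u$, the penalty becomes $u^\top(I-\tau)u$. The normal equations then give
$$\hat f-f=-h+\tau^{1/2}(I+\Delta)^{-1}(\zeta_1+\zeta_2),$$
where $\zeta_1=n^{-1}\sum\varepsilon_i\phi_i$ and $\zeta_2=n^{-1}\sum h(X_i)\phi_i-Eh(X_1)\phi_1$. Now
$$E\|-h+\tau^{1/2}\zeta_1\|^2=\|h\|^2+n^{-1}\sum\tau_\ell^2\le R_n.$$
Moreover $E\|\zeta_1\|^2=D/n=O(R_n)$ and $E\|\zeta_2\|^2\le D\|h\|^2/n=o(R_n)$. It remains to control $\{(I+\Delta)^{-1}-I\}(\zeta_1+\zeta_2)$.

We use the following form of Theorem 7.7.1 of Tropp (2015). Let $Z_i$ be independent centered symmetric matrices with $\|Z_i\|\le\beta$ and $\sum EZ_i^2\preceq\Sigma$. For $\epsilon\ge\|\Sigma\|^{1/2}+\beta/3$,
$$\Pr\Big(\Big\|\sum Z_i\Big\|>\epsilon\Big)\le\frac{8\,\mathrm{tr}\,\Sigma}{\|\Sigma\|}\exp\Big(-\frac{\epsilon^2/2}{\|\Sigma\|+\beta\epsilon/3}\Big).$$
Apply this to finite sections of $\Delta$ with $\beta=D/n$ and $\Sigma=D\tau/n$, and pass to the limit. For fixed $\epsilon\in(0,1/2)$ and large $n$, the event $\mathcal B=\{\|\Delta\|>\epsilon\}$ has probability at most $16De^{-\epsilon^2n/(3D)}$.

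Off $\mathcal B$ we have $\|(I+\Delta)^{-1}-I\|\le2\epsilon$. On $\mathcal B$ we use $I+\Delta\succeq I-\tau$, which gives $\|(I+\Delta)^{-1}\|\le1+\max F$. A common translation of the design conjugates $\Delta$ by an orthogonal operator. So $\mathcal B$ depends only on the differences of the $X_i$ modulo $2\pi$, and is independent of each single $X_i$. Hence
$$E\|\zeta_1+\zeta_2\|^21_{\mathcal B}\le(D/n+4DQ)\Pr(\mathcal B).$$
The remaining term therefore has mean square at most $C\epsilon^2R_n+o(R_n)$, uniformly over $H^m(Q)$. Since $\epsilon$ is arbitrary, $R_n^{\rm reg}\le(1+o(1))R_n$.

Finally, $\mathrm{tr}(I-\Omega)=\mathrm{tr}\{(I+\Delta)^{-1}(\Delta+\tau)\}$ is at most $2D$ off $\mathcal B$, and is always at most $n$. So $\mathrm{df}=o(n)$, and part 2 supplies the matching lower bound. ∎

**Proof of Theorem 4(2).** It suffices to show that $R_n^{\rm reg}\ge R_n'$ with $\eta_n=\mathrm{df}/n$. Write $\hat f(x)=\sum g_i(x)Y_i$. The risk is the mean squared error of the noiseless fit plus $\mathcal V=nE\|g_1\|^2$, and $\mathcal V$ does not depend on $f$.

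Let $\mathbf e=(e^{i\ell\cdot X_j})_j$. Since $\mathbf K\succeq F(\ell)\mathbf e\mathbf e^*$, we have $\mathbf e^*\Omega\mathbf e\le n(1-\tau_\ell)$. In the noiseless fit to $e^{i\ell\cdot x}$, the coefficient of $e^{i\ell\cdot x}$ is $F(\ell)\mathbf e^*\Omega\mathbf e/n\le\tau_\ell$. The squared error of that fit is therefore at least $(1-\tau_\ell)^2$. So for either $\cos(\ell\cdot x)$ or $\sin(\ell\cdot x)$, the noiseless mean squared error is at least $(1-\tau_\ell)^2$ times the squared norm. This gives the first term of $R_n'$.

For the second term we add an independent design point $X_0$ and use exchangeability, as Mourtada and Rosasco (2022) do for upper bounds. Let $\Omega^+=(I+\mathbf K^+/n)^{-1}$, where $\mathbf K^+$ is the kernel matrix of all $n+1$ points. Block inversion gives
$$\Omega_{01}^+=-\Omega_{00}^+g_1(X_0),\qquad0<\Omega_{00}^+\le1,\qquad\Omega_{11}^+\ge\Omega_{11}.$$
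Thus $E\Omega_{00}^+=E\Omega_{11}^+\ge1-\eta_n$. As before, $\mathbf e^*\Omega^+\mathbf e\le(n+1)(1-\tau_\ell)$ for the extended vector $\mathbf e$. Taking expectations gives
$$-nE\{\Omega_{01}^+e^{i\ell\cdot(X_1-X_0)}\}\ge E\Omega_{00}^+-1+\tau_\ell\ge\tau_\ell-\eta_n.$$
The variables $e^{i\ell\cdot(X_1-X_0)}$ are orthonormal, so Bessel's inequality yields
$$\frac1n\sum_\ell(\tau_\ell-\eta_n)_+^2\le nE(\Omega_{01}^+)^2\le nEg_1(X_0)^2=\mathcal V.\qquad∎$$
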